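# The cost of restarting the block conjugate gradient method at exact breakdowns

Claude

*Autonomous unpublished manuscript*

**Abstract** When the residual of the block conjugate gradient method loses rank, one may restart with a smaller block or continue with the breakdown-free method (BFBCG) of Ji and Li. We determine how much restarting can lose, in exact arithmetic and for exact rank deficiency. With $s\ge2$ right-hand sides, a system that BFBCG solves exactly in $m\ge2$ iterations needs at most $1+(m-1)\lfloor(e-1)s!\rfloor$ iterations with restarts, and this number is attained. If BFBCG solves all $s$ systems in $m$ iterations, the bound falls to $\sum_{r=1}^s\lfloor sm/r\rfloor-s$, which is attained for $m\ge s-1$. In both cases, on suitable ill-conditioned matrices, the restarted method nearly stagnates until its last iteration. For a matrix with $n$ simple eigenvalues, we characterize all possible block sizes and restart times. For almost every initial residual, the lengths of the runs between restarts are the digits of the Pierce expansion of $s/n$. Finally, when error norms are compared and the condition number is at most $\kappa>3$, the worst-case delay caused by a single restart at iteration $k$ lies between $0.66\,sk\sqrt{\kappa-3}$ and $sk\lceil\pi\sqrt\kappa/4\rceil$.

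**Keywords** Block conjugate gradient method · Restarting · Rank deficiency · Block Krylov subspace · Pierce expansion

**Mathematics Subject Classification** 65F10 · 15A29

## 1 Introduction

The Block Conjugate Gradient (BCG) method [11] solves

$$AX=B,$$

where $A$ is an $n\times n$ Symmetric Positive Definite (SPD) matrix and $B$ has $s$ columns, in one search space shared by all the columns. Its parameter matrices cease to exist when the residual loses rank.

The traditional remedy is to restart from the current iterate with a smaller block. We call this method Restarted BCG (RBCG). The Breakdown-Free BCG (BFBCG) method of Ji and Li [8] continues instead, and keeps minimizing

$$F(X)=\operatorname{trace}\big((X-X^*)^TA(X-X^*)\big),\qquad X^*=A^{-1}B,$$

over the whole block Krylov subspace. Hence BFBCG is never behind RBCG. In this paper, we ask how far ahead it can be.

There are at most $s-1$ restarts, so one might expect them to cost a factor of about $s$. For an individual right-hand side, the true factor is about $(e-1)s!$. With ten right-hand sides, a system that BFBCG solves exactly in two iterations can take 6,235,302 iterations of RBCG, and no more. The reason is that a restart discards a subspace whose dimension is the block size times the number of iterations just performed. Each discarded dimension can cost a full iteration, and these losses can multiply from one restart to the next.

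Section 2 describes the effect of one restart. Section 3 determines all possible sequences of restarts. Section 4 gives the worst-case iteration counts and the delay for a given condition number. Examples, related work and conclusions follow in Sects. 5–7.

## 2 Restarting and rank deficiency

Arithmetic and rank decisions are exact throughout. We omit the preconditioner $M=LL^T$, since replacing $A$ by $L^TAL$ and each residual $R$ by $L^TR$ preserves ranks and energy norms of errors. Spectral assumptions then refer to $MA$.

For a subspace $U$, let

$$\mathcal K_i(A,U)=U+AU+\dots+A^{i-1}U,$$

abbreviated to $\mathcal K_i(U)$, with $\mathcal K_0(U)=0$. The orthogonal projector onto a subspace $K$ is $\Pi_K$. A vector is *cyclic* if its Krylov subspaces fill the whole space. For a symmetric matrix, this means that the eigenvalues are simple and no eigenvector is orthogonal to the vector.

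We need one property of BFBCG [8, Sect. 3]. If $U=\operatorname{range}(R_0)$, then each column of $X_i-X_0$ is the correction in $\mathcal K_i(U)$ that minimizes the $A$-norm of the error. BCG produces the same iterates until the residual loses rank.

**Proposition 2.1** *The residuals of BFBCG satisfy* $\operatorname{range}(R_i)=\mathcal K_{i+1}(U)\ominus\mathcal K_i(U)$.

*Proof* The columns of $R_i$ lie in $\mathcal K_{i+1}(U)$ and are orthogonal to $\mathcal K_i(U)$. Also,

$$\mathcal K_{i+1}(U)=U+A\mathcal K_i(U)=\operatorname{range}(R_i)+A\mathcal K_i(U),$$

so $\operatorname{rank}(R_i)\ge\dim\mathcal K_{i+1}(U)-\dim\mathcal K_i(U)$. □

Algorithm 1 is the restarting scheme with which BFBCG is compared in [8].

---

**Algorithm 1: Restarted BCG**

**Input:** $A$, $B$ and an initial guess $X$.

While $R=B-AX\ne0$:

1. Factor $R=\widetilde RD$, where $\widetilde R$ has $\operatorname{rank}(R)$ columns.
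2. Run BCG on $AY=\widetilde R$ from $Y=0$ until its residual loses rank.
3. Set $X\leftarrow X+YD$.

---

We call one pass through the loop a *phase*. By Proposition 2.1, it is governed by the subspace $U=\operatorname{range}(R)$. The *size* of the phase is $r=\dim U$, and its *length* is the least $k\ge1$ with $\dim\mathcal K_{k+1}(U)<r(k+1)$. Its *search space* $K=\mathcal K_k(U)$ has dimension $rk$. The next phase starts from the *successor*

$$U'=\mathcal K_{k+1}(U)\ominus K,\qquad r'=\dim U'<r.$$

The *history* of a run is the list $(r_1,k_1),\dots,(r_\ell,k_\ell)$ of sizes and lengths. We denote the starting spaces by $U_1,\dots,U_\ell$ and put $r_{\ell+1}=0$.

For a nonzero subspace $U'$, define

$$S=\Pi_{U'^\perp}A|_{U'^\perp},\qquad C=\Pi_{U'^\perp}A|_{U'}.$$

Induction on $i$ gives

$$\mathcal K_{i+1}(U')=U'\oplus\mathcal K_i(S,\operatorname{range}C).\tag{2.1}$$

If $U'$ is the successor of $U$, then $AK\subset K\oplus U'$, so $K$ is invariant under $S$. The eigenvalues $\theta_1,\dots,\theta_{rk}$ of $S|_K$ are the Ritz values of the phase. The next proposition shows that removing these values once more makes up for the restart.

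**Proposition 2.2** *Consider a phase with $U'\neq0$, and fix a column. Let $\varepsilon_j$ be the $A$-norm of its error when the phase is continued by $j\ge1$ iterations of BFBCG. Let $\hat\varepsilon_j$ be the same quantity when BFBCG is started afresh at the end of the phase.*

1. *If $\varepsilon_j=0$, then $\hat\varepsilon_{j+rk}=0$.*
2. *Let $q$ have degree at most $d$, with $q(0)=1$, $q(\theta_i)=0$ for all $i$, and $|q|\le1$ on $[\lambda_{\min}(A),\lambda_{\max}(A)]$. Then $\hat\varepsilon_{j+d}\le\varepsilon_j$.*

*Proof* Let $u\in U'$ be the residual of the column at the end of the phase. For a correction $\xi+y$ with $\xi\in U'$ and $y\perp U'$, completing the square gives

$$\|A^{-1}u-\xi-y\|_A^2=g(\xi)+\|y+S^{-1}C\xi\|_S^2,\tag{2.2}$$

where

$$g(\xi)=u^TA^{-1}u-2u^T\xi+\xi^TA\xi-\|S^{-1}C\xi\|_S^2\ge0.$$

The continued method minimizes over $\mathcal K_{k+j}(U)=K+\mathcal K_j(U')$. By (2.1), its correction has $y\in K+\mathcal K_{j-1}(S,\operatorname{range}C)$. Put $z=y+S^{-1}C\xi$.

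Let $q$ have degree at most $d$, equal 1 at zero, and vanish at all $\theta_i$. Then $q(S)K=0$, and therefore

$$q(S)z=\hat y+S^{-1}C\xi\quad\text{with}\quad \hat y\in\mathcal K_{j+d-1}(S,\operatorname{range}C).$$

Since $\xi+\hat y\in\mathcal K_{j+d}(U')$, we obtain

$$\hat\varepsilon_{j+d}^2\le g(\xi)+\|q(S)z\|_S^2 .$$

The spectrum of $S$ lies in $[\lambda_{\min}(A),\lambda_{\max}(A)]$, which proves part 2. In part 1, both $g(\xi)$ and $z$ vanish, and we take $q(\lambda)=\prod_i(1-\lambda/\theta_i)$. □

## 3 Histories of the restarted algorithm

The sizes of successive phases decrease by definition. Lemma 3.1 shows that their lengths must increase, and Lemma 3.2 is a converse.

**Lemma 3.1** *If a phase of length $k$ has a nonzero successor, the next phase has length at least $k+1$.*

*Proof* Put $V_i=\mathcal K_{i+1}(U)\ominus\mathcal K_i(U)$ for $0\le i<k$. With respect to these $r$-dimensional spaces, $S|_K$ is block tridiagonal with nonsingular off-diagonal blocks. The map $\Pi_{U'}A$ vanishes on $V_0,\dots,V_{k-2}$ and takes $V_{k-1}$ onto $U'$. Hence its adjoint $\Pi_KC$ takes $U'$ injectively into $V_{k-1}$.

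Let $\xi_0,\dots,\xi_p\in U'$ with $p<k$ and $\xi_p\ne0$. Since $\Pi_K$ commutes with $S$, the vector $\sum_iS^iC\xi_i$ has a nonzero component in $V_{k-1-p}$. Thus $\dim\mathcal K_k(S,\operatorname{range}C)=r'k$, and (2.1) gives $\dim\mathcal K_{k+1}(U')=r'(k+1)$. □

**Lemma 3.2** *Let $A$ have simple eigenvalues. Suppose that $k\ge1$, $\dim U'=r'\ge1$ and $\dim\mathcal K_{k+1}(U')=r'(k+1)$. If $r>r'$ and $rk+r'\le n$, then $U'$ is the successor of a phase of size $r$ and length $k$.*

*Proof* By (2.1), the space $W=\operatorname{range}C$ satisfies

$$\dim W=p,\qquad\dim\mathcal K_k(S,W)=pk\tag{3.1}$$

with $p=r'$. We first show that, as long as $p<r$, one vector can be added to $W$ so that (3.1) holds for $p+1$.

For $v\in U'^\perp$, let $\Gamma(v)$ be the matrix formed by a basis of $\mathcal K_k(S,W)$ followed by $v,Sv,\dots,S^{k-1}v$. If $v$ is the projection of a cyclic vector of $A$, then $W$ and $v$ generate $U'^\perp$ under $S$. They therefore do so for all $v$ outside a proper algebraic set. Choose such a $v$ at which $\operatorname{rank}\Gamma$ also attains its maximum over $U'^\perp$.

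Suppose that $\Gamma(v)c=0$ with $c\ne0$. The last $k$ entries of $c$ are the coefficients of a nonzero polynomial $q$ of degree less than $k$, and

$$\Gamma(v+tx)c=t\,q(S)x\qquad(x\in U'^\perp).$$

If $q(S)x$ were outside $\operatorname{range}\Gamma(v)$, the rank would increase for small $t\ne0$. Thus $\operatorname{range}q(S)\subset\operatorname{range}\Gamma(v)$. Polynomial division by $q$ now shows that everything generated by $W$ and $v$ lies in $\operatorname{range}\Gamma(v)$. Hence $\operatorname{rank}\Gamma(v)=n-r'\ge(p+1)k$, contrary to the dependence of its columns.

We thus obtain $W\supset\operatorname{range}C$ satisfying (3.1) with $p=r$. From an orthonormal eigenbasis of $S$, select $rk$ vectors, with span $K$, such that $\Pi_K$ is injective on $\mathcal K_k(S,W)$. Then $V=\Pi_KW$ satisfies $\mathcal K_k(S,V)=K$, and $\Pi_KC$ maps $U'$ injectively into $V$. Number the Lanczos blocks backwards:

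$$V_{k-1-i}=\mathcal K_{i+1}(S,V)\ominus\mathcal K_i(S,V),\qquad0\le i<k.$$

The operator $S|_K$ is block tridiagonal with nonsingular off-diagonal blocks. On $K$ we have $A=S+C^T$, where $C^T$ vanishes on $V_0,\dots,V_{k-2}$ and takes $V_{k-1}$ onto $U'$. Therefore $U=V_0$ satisfies $\mathcal K_k(U)=K$ and $\mathcal K_{k+1}(U)=K\oplus U'$. □

**Theorem 3.1** *Every history of RBCG satisfies*

$$r_1>\dots>r_\ell\ge1,\qquad1\le k_1<\dots<k_\ell,\qquad r_jk_j+r_{j+1}\le n\quad(1\le j\le\ell).\tag{3.2}$$

*Conversely, let $A$ be any SPD matrix with $n$ simple eigenvalues. Every list of integers satisfying (3.2) is the history of some initial residual.*

*Proof* Necessity follows from Lemma 3.1 and $\dim\mathcal K_{k_j+1}(U_j)=r_jk_j+r_{j+1}$.

For the converse, take $r_\ell$ disjoint groups of $k_\ell$ eigenvectors, and let $U_\ell$ be spanned by the sums of the groups. This space has length $k_\ell$ and successor zero. Since $k_{j+1}\ge k_j+1$, Lemma 3.2 supplies $U_{\ell-1},\dots,U_1$ in turn. □

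For $1\le s\le n$, consider the successive divisions

$$r_1=s,\qquad n=k_jr_j+r_{j+1},\qquad0\le r_{j+1}<r_j,\tag{3.3}$$

which stop when $r_{\ell+1}=0$. They produce the Pierce expansion [12]

$$\frac sn=\frac1{k_1}-\frac1{k_1k_2}+\dots+\frac{(-1)^{\ell-1}}{k_1k_2\cdots k_\ell}.$$

**Corollary 3.1** *Let $A$ have simple eigenvalues, and let $s\le n$. For almost every $R_0\in\mathbb R^{n\times s}$, the history of RBCG is given by (3.3). Thus RBCG terminates after $k_1+\dots+k_\ell$ iterations, whereas BFBCG terminates after $\lceil n/s\rceil$.*

*Proof* For $j<\ell$ we have $n\ge(k_j+1)r_{j+1}$, so $k_{j+1}>k_j$. By Theorem 3.1, some $R_0^*$ has this history. Let $B_j^*$ be bases of its starting spaces.

For a general $R_0$, put $B_1=R_0$, and let $B_{j+1}$ be the projection of $B_{j+1}^*$ onto the orthogonal complement of the range of $[B_j,\dots,A^{k_j-1}B_j]$. The usual formula for the projector makes these rational functions of $R_0$, defined at $R_0^*$. At that point, each $[B_j,\dots,A^{k_j-1}B_j]$ has full column rank and each $[B_j,\dots,A^{k_j}B_j]$ has rank $n$. The same holds outside a proper algebraic set, and these conditions give both assertions. □

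The last size $r_\ell$ divides $n$. So if $n$ is prime and $1<s<n$ in Corollary 3.1, RBCG needs more than $n$ iterations, which exceeds the termination bound of single-vector CG.

## 4 Convergence analysis

We first count the iterations needed to solve all systems, and then those needed to solve one. Finally, we compare errors before termination.

### 4.1 Number of iterations for all right-hand sides

The following lemma will show that the worst cases persist when only a small reduction of the error is asked of RBCG.

**Lemma 4.1** *Suppose that the history of $(A,U_1)$ ends with $(1,n)$ and has total length $\tau$. Suppose also that $\mathcal K_m(U_1)$ contains a unit eigenvector $\varphi$ for the smallest eigenvalue $\lambda_1$. For every $\epsilon>0$, there are an SPD shift of $A$ and a basis $R_0$ of $U_1$ with the following properties:*

- *BFBCG solves the first system within $m$ iterations.*
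- *After $\tau-1$ iterations of RBCG, both $F$ and the squared energy error of the first system retain at least the fraction $1-\epsilon$ of their initial values.*

*Proof* For $\eta>0$, the matrix $A_\eta=A-(\lambda_1-\eta)I$ has the same Krylov subspaces, and hence the same history, as $A$. Write $\varphi=\sum_{i<m}A^iu_i$ with $u_i\in U_1$, and put

$$u(\eta)=\sum_{i<m}(\lambda_1-\eta)^iu_i.$$

Then $\varphi-u(\eta)\in A_\eta\mathcal K_{m-1}(U_1)$, so

$$A_\eta^{-1}u(\eta)\in\eta^{-1}\varphi+\mathcal K_{m-1}(U_1)\subset\mathcal K_m(U_1).$$

Take $u(\eta)$ as the first column of a basis $R_0$ of $U_1$ that stays bounded as $\eta\to0$. This gives the first property. Since $\varphi^Tu(\eta)\to1$, the initial squared error of that column is at least $(1-o(1))/\eta$.

No search space used in the first $\tau-1$ iterations contains $\varphi$. Indeed, an eigenvector in $\mathcal K_{k_j}(U_j)$ with $j<\ell$ would be orthogonal to $U_{j+1}$, and hence to $\mathcal K_n(U_\ell)=\mathbb R^n$. An eigenvector in $\mathcal K_{n-1}(U_\ell)$ would give a nonzero polynomial of degree less than $n$ that annihilates the cyclic vector spanning $U_\ell$.

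The eigenvalue $\lambda_1$ is simple, so $A-\lambda_1I$ is positive definite on each of these finitely many spaces. All corrections therefore stay bounded as $\eta\to0$, and they reduce each squared error by $O(1)$. □

**Theorem 4.1** *Let $s,m\ge2$. If BFBCG solves all $s$ systems exactly within $m$ iterations, then RBCG does so within*

$$\sum_{r=1}^s\left\lfloor\frac{sm}r\right\rfloor-s\tag{4.1}$$

*iterations. If $m\ge s-1$, this number is attained. Moreover, for every $\epsilon>0$, it is then attained by a problem for which $F$ retains the fraction $1-\epsilon$ of its initial value until the last iteration.*

*Proof* Both methods work inside the invariant subspace $\mathcal K_m(U_1)$, so we may assume that it is the whole space. If there is only one phase, the methods coincide. Otherwise $k_1<m$, and Proposition 2.1 gives $n\le sm-1$.

Put $b_r=\lfloor sm/r\rfloor-1\ge1$ for $1\le r\le s$. If $r_{j+1}=r_j-1$, then (3.2) gives $k_j\le b_{r_j}$. If $r_{j+1}<r_j-1$, it gives $k_j\le b_{r_j}+1\le b_{r_j}+b_{r_j-1}$, and the size $r_j-1$ does not occur. Summing proves (4.1).

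For $m\ge s-1$ and $2\le r\le s$, we have $sm/(r-1)-sm/r\ge1$. Hence

$$(s,b_s),\ (s-1,b_{s-1}),\ \dots,\ (1,b_1)$$

satisfies (3.2) with $n=sm-1$, and Theorem 3.1 realizes it. Here $b_1=n$ and $\dim\mathcal K_m(U_1)=s(m-1)+s-1=n$. Lemma 4.1 completes the proof. □

### 4.2 Number of iterations for one right-hand side

If only one system is known to converge early, the dimension of the space no longer limits the lengths of the phases. We construct a problem in which each length is at least the dimension of the preceding search space. Put

$$k(r)=(m-1)\frac{s!}{r!},\qquad\text{so that}\qquad k(r-1)=r\,k(r).$$

**Lemma 4.2** *Let $s,m\ge2$ and $n=(m-1)s!+1$. There are an SPD matrix of order $n$ and a subspace $U_1$ with history*

$$(s,k(s)),\ (s-1,k(s-1)),\ \dots,\ (2,k(2)),\ (1,n),$$

*such that $\mathcal K_m(U_1)$ contains the eigenvector for the smallest eigenvalue.*

*Proof* For $r=s,s-1,\dots,2$ and $k=k(r)$, we construct an SPD matrix $J$ of order $rk+1$, a subspace $U_1$, and vectors $\gamma_1,\dots,\gamma_{r-2}$ with three properties.

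(a) The history of $(J,U_1)$ begins with $(s,k(s)),\dots,(r,k)$. The last of these phases has a starting space $U$ and a search space $K$, and the unit normal $w$ of the hyperplane $K$ is cyclic for $J$.

(b) Each $\gamma_a$ is orthogonal to the search spaces of the earlier phases and to $\mathcal K_{k-1}(J,U)$. The vectors $\Pi_KJw,\Pi_K\gamma_1,\dots,\Pi_K\gamma_{r-2}$ are linearly independent.

(c) The eigenvector $\varphi$ for $\lambda_{\min}(J)$ lies in $\mathcal K_m(J,U_1)$ and is orthogonal to each $\gamma_a$.

For $r=2$ this proves the lemma. Indeed, $K$ is not invariant because $w$ is cyclic, so the successor is $\operatorname{span}\{w\}$, and its length is $n$.

*The case $r=s$.* Use Theorem 3.1 to realize the history $(s,k),(1,sk+1)$ in order $sk+1$. Then (a) holds, and $\mathcal K_m(J,U_1)$ is the whole space. The vector $\Pi_KJw$ is nonzero and lies in the $s$-dimensional space $K\ominus\mathcal K_{k-1}(J,U)$. Extend it by $s-2$ vectors to an independent family in that space. Since $w^T\varphi\ne0$, we can add multiples of $w$ to these $s-2$ vectors to make them orthogonal to $\varphi$. This gives (b) and (c).

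*The extension from $r\ge3$ to $r-1$.* Put $k'=rk$. Let $H_1,\dots,H_{r-2}$ be Jacobi matrices of order $k'$, to be chosen below. Denote the first and last coordinate vectors of $H_a$ by $f_a$ and $f_a'$. For small $\delta\neq0$, define

$$A=(J\oplus H_1\oplus\dots\oplus H_{r-2})+\delta\sum_a(\gamma_af_a^T+f_a\gamma_a^T).$$

Its order is $(r-1)k'+1$. By (b), $A$ acts as $J$ on the earlier search spaces and on $\mathcal K_{k-1}(J,U)$. Hence the earlier phases and the space $K$ are unchanged. For $x\in K$,

$$Ax\equiv(w^TJx)\,w+\delta\sum_a(\gamma_a^Tx)f_a\pmod K.$$

By the independence in (b), the phase from $U$ still has length $k$, and its successor is

$$U'=\operatorname{span}\{w,f_1,\dots,f_{r-2}\}.$$

Let $p_0=w,p_1,\dots,p_{k'}$ be the Lanczos basis for $J$. At $\delta=0$, the space $K'=\mathcal K_{k'}(A,U')$ equals $p_{k'}^\perp$. For small $\delta$ it is therefore a hyperplane with unit normal $w'=p_{k'}+O(\delta)$. Since $r-1\ge2$, the phase from $U'$ has length exactly $k'$.

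*The choice of $H_a$.* A Jacobi matrix can be given any distinct eigenvalues $\mu_{a,i}$ and any positive weights $\rho_{a,i}$ with sum one, the weights being the squared first components of its unit eigenvectors. Choose all $\mu_{a,i}$ distinct, larger than $\lambda_{\min}(J)$, outside the spectrum of $J$, and such that

$$(J-\mu_{a,i}I)^{-1}\gamma_a\notin\operatorname{span}\{p_0\}.\tag{4.2}$$

Since $\gamma_a\ne0$ and $p_0,Jp_0$ are independent, (4.2) excludes at most one value for each $a$. Let $\chi_a$ be the characteristic polynomial of $H_a$, and put

$$\psi_a(\lambda)=\sum_i\rho_{a,i}\frac{\chi_a(\lambda)}{\lambda-\mu_{a,i}}.$$

The quotients in this sum span the polynomials of degree less than $k'$. As $\psi$ ranges over those polynomials, $\psi(J)p_{k'}$ ranges over $\operatorname{span}\{p_1,\dots,p_{k'}\}$. By (4.2), for each eigenvalue $\mu$ of $H_a$, the number

$$p_{k'}^T\,\psi_a(J)(J-\mu I)^{-1}\gamma_a\tag{4.3}$$

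is thus a nonzero linear form in the weights. Choose the weights so that all the numbers (4.3) are nonzero.

*Cyclicity of $w'$.* For small $\delta$, the matrix $A$ is SPD with simple eigenvalues. The eigenvectors of $J$ have nonzero components along $p_{k'}$, so their perturbations are not orthogonal to $w'$.

Now let $\mu$ be an eigenvalue of $H_a$. Put $q(\lambda)=\chi_a(\lambda)/(\lambda-\mu)$ and $y=q(A)f_a\in K'$. At $\delta=0$, the vector $y$ is an eigenvector for $\mu$. From

$$A^if_a=H_a^if_a+\delta\sum_{l<i}(f_a^TH_a^{i-1-l}f_a)J^l\gamma_a+O(\delta^2),$$

we obtain

$$(A-\mu I)y=\chi_a(A)f_a=\delta\,\psi_a(J)\gamma_a+O(\delta^2).$$

Since $\mu$ is a simple eigenvalue at $\delta=0$, the corresponding eigenvector of $A$ is

$$y-\delta(J-\mu I)^{-1}\psi_a(J)\gamma_a+O(\delta^2).$$

Its inner product with $w'$ is $-\delta$ times (4.3), plus $O(\delta^2)$. Thus $w'$ is cyclic for small $\delta\ne0$, and (a) holds for $A$.

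*Properties (b) and (c).* Take $f'_1,\dots,f'_{r-3}$ as the new vectors $\gamma_a$. They are orthogonal to the space on which $J$ acts. They are also orthogonal to $\mathcal K_{k'-1}(A,U')$, because each $H_a$ is tridiagonal. As $\delta\to0$, we have $\Pi_{K'}f'_a\to f'_a$, while $\Pi_{K'}Aw'$ tends to a nonzero multiple of $p_{k'-1}$. This proves (b).

Finally, $A\varphi=J\varphi$ by (c), and the eigenvalue remains the smallest for small $\delta$. If $r=s$, then $\mathcal K_m(A,U_1)=K\oplus U'$ contains $\varphi$. If $r<s$, the first phase and its successor are unchanged, and so is $\mathcal K_m(U_1)$. This proves (c). □

**Theorem 4.2** *Let $s,m\ge2$. If BFBCG solves one of the $s$ systems exactly within $m$ iterations, then RBCG solves that system within*

$$1+(m-1)\lfloor(e-1)s!\rfloor\tag{4.4}$$

*iterations. For every $\epsilon>0$, this number is attained by a problem of order $(m-1)s!+1$ for which the squared energy error of that system retains the fraction $1-\epsilon$ of its initial value until the last iteration.*

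*Proof* Let $h_j$ be the number of iterations that BFBCG, started afresh at the beginning of phase $j$, needs for this system. Then $h_1\le m$. If $h_j\le k_j$, RBCG solves the system after $h_j$ iterations of that phase. Otherwise $k_j\le h_j-1$, and part 1 of Proposition 2.2 gives

$$h_{j+1}-1\le h_j-k_j+r_jk_j-1\le r_j(h_j-1).$$

Since $r_j\le s-j+1$, the total number of iterations is at most

$$1+(m-1)\big(1+s+s(s-1)+\dots+s!\big)=1+(m-1)\sum_{r=1}^s\frac{s!}{r!}.$$

This equals (4.4), because $0<\sum_{r>s}s!/r!<1$. It is also the total length of the history in Lemma 4.2, to which we apply Lemma 4.1. □

### 4.3 Convergence delay

The shift in Lemma 4.1 makes the matrix ill-conditioned. We now bound the condition number and compare errors at every iteration.

Let $d(N,\kappa)$ be the least $d$ with the following property: for all $\theta_1,\dots,\theta_N\in[1,\kappa]$, some real polynomial $q$ of degree at most $d$ satisfies

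$$q(0)=1,\qquad q(\theta_1)=\dots=q(\theta_N)=0,\qquad|q|\le1\ \text{on }[1,\kappa].\tag{4.5}$$

**Theorem 4.3** *Let $s\ge2$, $k\ge1$, $\kappa>3$ and $N=sk$. Suppose that $A$ has condition number at most $\kappa$, that $R_0$ has rank $s$, and that the first restart occurs at iteration $k$. For every column and every $j\ge1$, the energy error of RBCG at iteration $k+j+d(N,\kappa)$ is at most that of BFBCG at iteration $k+j$, provided that no second restart has occurred. No smaller delay has this property, and*

$$0.66\,N\sqrt{\kappa-3}\ \le\ d(N,\kappa)\ \le\ N\left\lceil\frac\pi4\sqrt\kappa\right\rceil.\tag{4.6}$$

*Proof* After scaling $A$, the comparison is part 2 of Proposition 2.2.

*Sharpness.* Put $d=d(N,\kappa)-1$, and let $\mathcal P$ be the set of polynomials of degree at most $d$ with $q(0)=1$. By compactness, the tuples $(\theta_i)$ for which (4.5) is solvable in $\mathcal P$ form a closed set. We can therefore choose distinct $\theta_i\in(1,\kappa)$ for which it is not solvable.

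For $t>0$ and a finite set $Z\subset(1,\kappa)$ with more than $d$ points, consider

$$\Big\{q\in\mathcal P:\ t\sum_iq(\theta_i)^2+q(z)^2\le1\ \text{ for all }z\in Z\Big\}.$$

These compact sets decrease as $t$ and $Z$ grow, and their intersection is empty. Hence one of them is empty. The minimax theorem, applied to a function that is convex in $q$ and linear on a simplex, gives weights $\omega_z\ge0$ with sum one such that

$$\Lambda:=\min_{q\in\mathcal P}\Big(t\sum_iq(\theta_i)^2+\sum_{z\in Z}\omega_zq(z)^2\Big)>1.$$

Let $S$ be diagonal, with entries $\theta_i$ followed by the points of $Z$. Let $c$ have the corresponding entries $\sqrt{t\theta_i}$ and $\sqrt{\omega_zz}$. For $a\in(1,\kappa)$ and small $\delta>0$, the matrix

$$A=\begin{bmatrix}a&\delta c^T\\ \delta c&S\end{bmatrix}$$

has its spectrum in $(1,\kappa)$. The first coordinate vector $u$ is cyclic for the leading submatrix of order $N+1$. Lemma 3.2, applied to that submatrix, gives a phase $(s,k)$ with successor $\operatorname{span}\{u\}$. Its search space $K$ is spanned by the coordinates belonging to the $\theta_i$. Since $A$ acts on $K$ as the submatrix does, this is also a phase for $A$. The next phase has size one, so there is no second restart.

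Put $a_0=a-\delta^2c^TS^{-1}c>0$. For the residual $u$, formula (2.2) gives

$$\varepsilon_1^2=\frac1{a_0}-\frac1{a_0+\delta^2}\ <\ \frac1{a_0}-\frac1{a_0+\delta^2\Lambda}=\hat\varepsilon_{1+d}^2.$$

Thus the delay $d$ is insufficient.

*The upper bound in (4.6).* Let $p=\lceil\pi\sqrt\kappa/4\rceil$ and $\beta_i=\theta_i/\sin^2(\pi/(4p))\ge\kappa$. The Chebyshev polynomial $T_p(1-2\lambda/\beta_i)$ equals 1 at zero, vanishes at $\theta_i$, and has modulus at most 1 on $[0,\kappa]$. The product of these $N$ polynomials satisfies (4.5).

*The lower bound in (4.6).* Take distinct $\theta_i\in(1,3)$, and let $q$ satisfy (4.5) with $d=d(N,\kappa)$. Let $\Phi$ map the exterior of $[3,\kappa]$ conformally onto the exterior of the unit disk, fixing infinity. The maximum principle gives $|q/\Phi^d|\le1$, and

$$|\Phi(0)|=\frac{\sqrt\kappa+\sqrt3}{\sqrt\kappa-\sqrt3}\le\exp\Big(2\sqrt{3/(\kappa-3)}\Big).$$

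With $\lambda=3-\zeta^2$, the function $q/\Phi^d$ is analytic for $\operatorname{Re}\zeta>0$ and vanishes at $\zeta_i=\sqrt{3-\theta_i}$. Dividing by the Blaschke factors and evaluating at $\zeta=\sqrt3$ gives

$$|\Phi(0)|^{-d}\le\prod_{i=1}^N\frac{\sqrt3-\zeta_i}{\sqrt3+\zeta_i}.$$

Letting all $\theta_i$ tend to 1, we obtain

$$d\ge\frac{\ln(\sqrt3+\sqrt2)}{\sqrt3}\,N\sqrt{\kappa-3}\ge0.66\,N\sqrt{\kappa-3}.\qquad\square$$

Consequently, Theorems 4.1 and 4.2 have no analogue independent of $\kappa$ when BFBCG has only reached an approximate solution.

## 5 Examples

The counts in this section follow from the theorems. They are not floating-point measurements.

### 5.1 Worst cases

Let $A=\operatorname{tridiag}(-1,2,-1)$ have order three, and let $R_0$ consist of the first two columns of the identity. After one iteration, the residual spans the third coordinate axis. BFBCG finishes at iteration 2. Since the third coordinate vector is cyclic, RBCG finishes at iteration 4. This attains both (4.1) and (4.4) for $s=m=2$. Table 1 shows how the two bounds separate as $s$ grows.

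**Table 1** Worst-case number of RBCG iterations when BFBCG needs $m=10$

| $s$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| All systems | 28 | 52 | 108 | 281 |
| One system | 28 | 91 | 1,855 | 56,117,710 |

### 5.2 A generic case

Take the dimensions $n=7102$ and $s=200$ used in [8, Sect. 5.2], with any SPD matrix that has simple eigenvalues. For almost every $R_0$, Corollary 3.1 gives the history in Table 2. RBCG terminates after 5749 iterations, and BFBCG after 36.

**Table 2** The generic history for $n=7102$ and $s=200$

| Size | 200 | 102 | 64 | 62 | 34 | 30 | 22 | 18 | 10 | 2 |
|---|---|---|---|---|---|---|---|---|---|---|
| Length | 35 | 69 | 110 | 114 | 208 | 236 | 322 | 394 | 710 | 3551 |

### 5.3 Exact and numerical rank deficiency

By Lemma 3.1, $p$ restarts require at least $p(p+1)/2$ iterations. One run in [8, Table 1] has 16 restarts in 19 iterations. Those restarts cannot all correspond to exact rank deficiency, and our counts do not apply to such a run.

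## 6 Relation to other work

### 6.1 Handling breakdown

Reducing the block after a loss of rank goes back to O'Leary [11]. Broyden [2] characterized the absence of breakdown, and Gutknecht and Schmelzer [7] described finite termination through the block grade. Nikishin and Yeremin [10] and Dubrulle [4] gave other ways to avoid restarting. Tichý, Meurant and Šimonová [15] compare Dubrulle's variants with BFBCG in finite precision.

The closest comparison with restarting that we know is that of Ji and Li [8, Sects. 4.2 and 5.3], which rests on convergence estimates for each method and on experiments. Theorems 4.1–4.3 compare the two methods on the same problem and determine the largest possible difference.

### 6.2 Prescribing the behavior of Krylov methods

Scott [13] constructed starting vectors that delay the Lanczos method, and Lemma 3.2 is in that spirit. Kubínová and Soodhalter [9] describe the attainable convergence of block GMRES, and Soodhalter [14] treats its restarted form. Both exclude breakdown, and [14] names prescribing its occurrence as the next step. Theorem 3.1 prescribes the breakdowns in the different setting of BCG restarted at each loss of rank.

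The almost sure nonsingularity of a square block Krylov matrix with simple eigenvalues is known; see [3, Proposition 4.2]. This concerns the first phase of Corollary 3.1. The later phases start from spaces produced by the algorithm, and need Lemma 3.2. Erdős and Shallit [5] proved that (3.3) stops after $O(n^{1/3+\epsilon})$ steps for every $\epsilon>0$, which therefore bounds the generic number of restarts.

Two devices in the proofs are borrowed. The maximal-rank argument in Lemma 3.2 is classical for spaces of matrices of bounded rank [6]. Removing a small eigenvalue with a bounded Chebyshev factor, as in Theorem 4.3, follows Axelsson and Lindskog [1].

## 7 Conclusions

In exact arithmetic, restarting at exact breakdowns can multiply the number of iterations needed to solve one system by about $(e-1)s!$. For the whole block, the worst factor is about $s(1+1/2+\dots+1/s)$ when $m\ge s-1$. When errors are compared, the worst-case delay from one restart is of order $\sqrt\kappa$ iterations for each discarded dimension. We have not determined the exact count for the whole block when $m<s-1$, or the sharp dependence on $\kappa$ after several restarts. Restarts triggered by a positive rank tolerance are outside this analysis.
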